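# Linear SCM Identification in the Presence of Arbitrarily Many Effect-Modifying Confounders and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear structural causal model (SCM) with Gaussian noise is known to be identifiable when its confounders have no Gaussian component, their effects are linearly independent, and the causal order is given. Such confounders cannot outnumber the observed variables, and they leave the causal effects the same for every individual. We let each confounder change every edge weight, intercept, and log noise level through its own unknown analytic function. The confounders are independent and bounded, and their contributions add. We show that a generic SCM of this kind with two or more confounders is uniquely identifiable among all such SCMs that satisfy a generic nondegeneracy condition. The observed distribution determines *(i)* the causal graph, *(ii)* the number of confounders, and *(iii)* all coefficient functions, and hence the distribution of the individual causal effects. There is no bound on the number of confounders, even with only two observed variables. If the confounders may be dependent, identifiability generically fails once they outnumber the observed variables. For polynomial models with constant noise levels, we also obtain an estimator that converges at the parametric rate.

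## 1 Introduction

The effect of an intervention often differs between individuals, for reasons that are not recorded. An unmeasured trait may influence a patient's dose, the patient's health, and how strongly the one responds to the other. Such a variable is both a *confounder* and an *effect modifier*. Linear structural causal models (SCMs) usually allow only the first role, by taking the form

$$\underline X:=\boldsymbol A\underline X+\boldsymbol B\underline H+\boldsymbol C\underline Z$$

with constant matrices, $n$ observed variables $\underline X$, $k$ independent confounders $\underline H$, and noise $\underline Z$.

Sanjaroon & Ramazi (2025) studied this model with Gaussian noise. Using characteristic functions (CFs), they showed that it is identifiable up to at most $n!$ SCMs when the confounders have no Gaussian component and $\boldsymbol B$ has full column rank. This requires $k\le n$, and the causal order must be supplied to obtain a unique SCM. An analyst rarely knows either the order or the number of confounders.

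We ask what can be identified when the confounders may also change $\boldsymbol A$ and $\boldsymbol C$. Although this model is much larger, its generic members turn out to need neither piece of prior knowledge.

### 1.1 Related literature on confounded SCMs

For constant coefficients and non-Gaussian noise, overcomplete independent component analysis (Eriksson & Koivunen, 2004) allows any number of confounders and leaves finitely many candidate SCMs (Hoyer et al., 2008; Salehkaleybar et al., 2020). Forré (2026) develops the theory of linear mixtures of Gaussian-free sources under Gaussian noise. Li et al. (2024) and Pham et al. (2026) treat nonlinear mechanisms, and Zou et al. (2026) use heteroscedasticity with respect to observed auxiliary variables. See Ni (2026) for a survey. In these models, hidden variables do not change the effects among the variables of interest.

When they do, the model is known in econometrics as a correlated random coefficient model, and it is usually identified with instruments (Heckman & Vytlacil, 1998; Masten & Torgovitsky, 2016). The closest causal discovery result that we know is that of Zhou et al. (2023), who study the identifiability of a network whose edge weights vary along a single latent scalar.

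Our observed distribution is a continuous Gaussian mixture. Finite Gaussian mixtures are identifiable (Yakowitz & Spragins, 1968), and Bruni & Koch (1985) give uniqueness results for continuous mixtures with compact support. No general uniqueness theorem for such mixtures can cover $k>n$. Theorem 1 and Example 1 show that uniqueness fails there even for a known, analytic, injective parametrization on a compact set. The additive structure that we use instead resembles that of additive decoders (Lachapelle et al., 2023), but here the sum is unobserved and need not be an injective function of the latent variables.

Our proof combines the classical methods of stationary phase and Phragmén–Lindelöf. The idea of reading a polytope from the contributions of its corners to an integral transform goes back to Brion (1988) and Gravin et al. (2012), where the phase is linear.

### 1.2 Contribution

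*(1)* If the confounders may be dependent, identifiability generically fails for $k>n$, even when the graph and all coefficient functions are known (Theorem 1). *(2)* For independent confounders, we give conditions under which the whole SCM is uniquely identifiable, for every $n\ge2$ and $k\ge2$ (Theorem 2). Neither $k$ nor the causal order is given, and no instruments, proxies, or additional environments are used. *(3)* The conditions hold after almost every affine perturbation of the coefficients, however small. This is true within a prescribed sparse graph and, for most graphs, with constant noise levels (Theorem 3). *(4)* In polynomial models with constant noise levels, finitely many moments suffice, and the SCM can be estimated from $N$ samples with error of order $N^{-1/2}$ (Corollary 2).

Section 2 formulates the problem. Sections 3 and 4 treat dependent and independent confounders. Section 5 compares the results with those for constant coefficients. Section 6 covers estimation and examples, and Section 7 concludes. The proofs are in the appendix.

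## 2 System Model and Preliminaries

### 2.1 Notations

Random vectors are underlined and matrices are boldface. We write $\mathrm i$ for the imaginary unit, $\partial_l$ for $\partial/\partial h_l$, and $\dot g$ for the derivative of $g$. A function is *analytic* on a closed set if it is real analytic on a neighborhood of that set. A *corner* is a point of $\{0,1\}^k$, and $e_l$ is the $l$th unit vector. "Almost every" refers to Lebesgue measure. Primes mark the objects of a second SCM.

### 2.2 Problem formulation

Consider the SCM $\mathfrak C$ given by

$$\underline X:=\boldsymbol A(\underline H)\underline X+b(\underline H)+\boldsymbol C(\underline H)\underline Z,\tag{1}$$

where $\underline Z\sim\mathcal N(0,\boldsymbol I_n)$, $n\ge2$, and $\underline H$ is uniform on $[0,1]^k$, $k\ge1$, and independent of $\underline Z$. The matrix $\boldsymbol C$ is diagonal with entries $c_i=e^{\lambda_i}$. The *coefficient vector* $\theta=(\boldsymbol A,b,\lambda)$ has the form

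$$\theta(h)=\theta_0+g_1(h_1)+\dots+g_k(h_k),\qquad g_l(0)=0,\tag{2}$$

where each $g_l$ is an unknown vector-valued analytic function on $[0,1]$. The causal graph has an edge $j\to i$ when $A_{ij}$ is not identically zero, and it is assumed to be a directed acyclic graph (DAG). A *causal order* is a topological order of this DAG.

**Remark 1 (Confounder distributions)** Uniformity is a normalization. A confounder with any positive analytic density on a compact interval is an analytic function of a uniform variable, and this function can be absorbed into $g_l$.

**Definition 1 (Unique identifiability)** Two SCMs are *the same* if they have the same $k$ and their functions $\theta$ agree after renumbering the confounders and replacing some $h_l$ by $1-h_l$. SCM $\mathfrak C$ is *uniquely identifiable* in a class if every $\mathfrak C'$ in that class with $\underline X'\overset d=\underline X$ is the same as $\mathfrak C$.

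Given $\underline H=h$, the observed vector is Gaussian with mean and covariance

$$\mu=(\boldsymbol I-\boldsymbol A)^{-1}b,\qquad \boldsymbol\Sigma=(\boldsymbol I-\boldsymbol A)^{-1}\boldsymbol C^2(\boldsymbol I-\boldsymbol A)^{-\top}.\tag{3}$$

For a fixed causal order, the Cholesky decomposition shows that $\theta\mapsto(\mu,\boldsymbol\Sigma)$ is an analytic diffeomorphism. For $t\in\mathbb R^n$, put

$$m_t(h)=t^\top\mu(h),\qquad f_t(h)=\tfrac12t^\top\boldsymbol\Sigma(h)t .$$

The CF of $\underline X$ is entire, so the observed distribution determines

$$\phi_{\underline X}(-\mathrm izt)=\int_{[0,1]^k}e^{z^2f_t(h)+zm_t(h)}\,dh,\qquad z\in\mathbb C.\tag{4}$$

**Definition 2 (Critical point)** A point $h\in[0,1]^k$ is *critical* for $f$ if $h_l(1-h_l)\partial_lf(h)=0$ for all $l$. It is *nondegenerate* if, in addition, $\partial_lf(h)\neq0$ whenever $h_l\in\{0,1\}$, and the Hessian of $f$ in the remaining coordinates is invertible.

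Every corner is critical.

**Definition 3 (Impact)** The *impact* $Q^v_l(t)$ of confounder $l$ at corner $v$ is the derivative of $f_t$ at $v$ along the $l$th edge of the cube, directed into the cube. It is a quadratic form in $t$.

## 3 Linear SCM with Dependent Confounders

We first show that a restriction on the joint distribution of the confounders is unavoidable when $k>n$.

**Theorem 1** *Consider SCM (1)–(2), and suppose that at some $h$, $n+1$ of the vectors $\dot g_l(h_l)$ are linearly independent. Then there is a continuum of positive analytic densities for $\underline H$, arbitrarily close to the uniform density, that give the same distribution of $\underline X$ and pairwise different distributions of $\theta(\underline H)$.*

The ambiguity can affect even the average causal effect (Example 1).

## 4 Linear SCM with Independent Confounders

We return to uniform $\underline H$. The first two assumptions define the class in which we identify the SCM.

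**Assumption 1** *No $\dot g_l$ vanishes at a point of $[0,1]$.*

**Assumption 2** *For every positive definite $\boldsymbol S$ and almost every $t$, the function $f_t$ has at most one critical point with value $\frac12t^\top\boldsymbol St$, and any such point is nondegenerate.*

An SCM is *regular* if it satisfies Assumptions 1 and 2. Assumption 2 holds, in particular, if for almost every $t$ the critical points of $f_t$ are nondegenerate and have distinct values. It implies that the matrices $\boldsymbol\Sigma(v)$ at the corners are distinct and that no impact is zero.

The remaining assumptions concern only the true SCM. Call a set $\mathcal T$ of observed variables *ancestral* if no edge enters it from outside, and put $D_{\mathcal T}(h)=\log\det\boldsymbol\Sigma_{\mathcal T\mathcal T}(h)$.

**Assumption 3** *If $\mathcal T$ is not ancestral, then no four distinct corners satisfy*
$$D_{\mathcal T}(v^1)+D_{\mathcal T}(v^2)=D_{\mathcal T}(v^3)+D_{\mathcal T}(v^4).$$

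The next assumption replaces the rank condition of Sanjaroon & Ramazi (2025), and it places no limit on $k$. When $n=2$ with edge $1\to2$, it uses the polynomials

$$p^v_l(y)=(\partial_l\lambda_1)\,y^2+(\partial_lA_{21})\,y+(c_2/c_1)^2\,\partial_l\lambda_2,$$

whose coefficients are evaluated at the corner $v$. We call their complex roots the *roots at $v$*.

**Assumption 4** *If $n\ge3$, the impacts $Q^0_1,\dots,Q^0_k$ have rank at least three, and no two are proportional. If $n=2$, the DAG has an edge, every $p^v_l$ has degree two, the $2k$ roots at $0$ are distinct, and the sum of two of them belonging to different confounders is not a sum of two roots at another corner.*

Let $I_l\supset[0,1]$ be the largest open interval to which $g_l$ continues analytically with nonvanishing derivative.

**Assumption 5** *If $u\in I_l$ and $\theta_0+g_l(u)=\theta(v)$ for a corner $v$, then $u\in\{0,1\}$.*

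We can now state the main result.

**Theorem 2** *Let $\mathfrak C$ be an SCM (1)–(2) with $n\ge2$ observed variables and any number $k\ge2$ of confounders. Under Assumptions 1 to 5, $\mathfrak C$ is uniquely identifiable in the class of all regular SCMs, with any DAG and any number of confounders.*

**Corollary 1** *In the setting of Theorem 2, the observed distribution determines the DAG, the joint distribution of the individual causal effects $\boldsymbol A(\underline H)$, and every interventional and counterfactual distribution of the observed variables.*

The proof examines (4) as $z\to\infty$ with $z^2$ imaginary. Each corner contributes an oscillation whose amplitude is a series of rational functions of $t$. The frequencies reveal the causal order. The poles of the amplitude distinguish the confounders, however many there are, and its successive terms give the Taylor coefficients of each $g_l$.

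The next theorem shows that the assumptions are generic. Fix a DAG $\mathcal G$ and one of the following settings.

- **(a) Variable noise levels.** Either $n\ge3$, or $n=2$ and $\mathcal G$ has an edge. Let $\mathcal E$ be the space of all $(\boldsymbol A,b,\lambda)$ with $\boldsymbol A$ supported on $\mathcal G$.
- **(b) Constant noise levels.** $\mathcal G$ has two edges with different tails and different heads. Let $\mathcal E$ be the space of all $(\boldsymbol A,b,0)$ with $\boldsymbol A$ supported on $\mathcal G$.

**Theorem 3** *Let $k\ge2$. Take any $\theta$ of the form (2) such that $\boldsymbol A(0)$ is supported on $\mathcal G$ and every $g_l$ takes values in $\mathcal E$. Let $q_l(u)=u$. For almost every $(a_0,\dots,a_k)\in\mathcal E^{k+1}$, the SCM with coefficient vector*

$$\theta_a(h)=\theta(h)+a_0+\sum_{l=1}^kq_l(h_l)\,a_l\tag{5}$$

*has DAG $\mathcal G$ and satisfies Assumptions 1 to 5. If all $g_l$ are zero, the same holds for any analytic $q_l$ with $q_l(0)=0$, $q_l(1)=1$, and $\dot q_l>0$ on $[0,1]$.*

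The last statement covers coefficients that are linear in confounders with arbitrary positive analytic densities.

## 5 Comparison of Identifiability Results for Constant and Modified Effects

**Remark 2 (Number of confounders)** With Gaussian noise, the results are as follows.

- ***Constant coefficients:*** The theorem of Sanjaroon & Ramazi (2025) covers $k\le n$.
- ***Modified coefficients, dependent confounders:*** Identifiability generically fails for $k>n$, since $\dim\mathcal E>n$ makes the hypothesis of Theorem 1 generic.
- ***Modified coefficients, independent confounders:*** Identifiability generically holds for every $k\ge2$.

**Remark 3 (Causal order)** The Cholesky construction of Sanjaroon & Ramazi (2025) can be applied to $\boldsymbol\Sigma(h)$ for each $h$, in any of the $n!$ orders. It always preserves the observed distribution. It also preserves the form (2) when $\boldsymbol A$ and $\boldsymbol C$ are constant, or when $k=1$. Hence both a genericity condition and $k\ge2$ are needed in Theorem 2. With two or more generic effect modifiers, a wrong order destroys additivity.

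## 6 Estimating the SCM and Numerical Examples

Fix $n\ge3$, $k\ge2$, a positive degree, and a number of edges. Let $\mathcal P$ be the family of SCMs with unknown constant noise levels and polynomial $g_l$ of at most that degree, supported on any DAG of setting (b) with that number of edges. Its parameters are the DAG, the $c_i$, and the polynomial coefficients of $\boldsymbol A$ and $b$.

**Corollary 2** *There is a finite set of moments of $\underline X$ that identifies almost every member of $\mathcal P$ among all members, regular or not. For almost every member, a least-squares fit of these moments to $N$ independent samples, over any compact parameter set containing the truth, recovers the DAG with probability tending to one. Its error in the other parameters is $O_{\mathbb P}(N^{-1/2})$, up to the symmetries of Definition 1.*

**Example 1** Consider

$$X_1:=H_1+Z_1,\qquad X_2:=H_3X_1+H_2+Z_2 .$$

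The conditional density $p(x\mid h)$ satisfies $\partial_3p=x_1\partial_2p$ and $\partial_1\partial_2p=(x_1-h_1)\partial_2p$. It is therefore annihilated by $L=\partial_3-(\partial_1+h_1)\partial_2$. Let $\psi=\prod_lh_l^2(1-h_l)^2$, and give $\underline H$ the density $1+\epsilon L^*\psi$, where $L^*$ is the formal adjoint and $\epsilon$ is small. The observed distribution does not depend on $\epsilon$. Since $Lh_3=1$, the average causal effect is $\mathbb E[H_3]=\frac12+\epsilon/30^3$.

**Example 2** Let $n=k=2$, with

$$A_{21}=1+h_1+2h_2,\qquad c_1^2=2^{h_1+h_2},\qquad c_2^2=3^{h_1}2^{h_2}.$$

At the four corners, $\Sigma_{11}$ takes the values $1,2,2,4$, and $\Sigma_{22}$ takes the values $2,11,20,70$. By (2), the values for the first variable in a causal order must split into two pairs with equal products. This holds for $X_1$ and fails for $X_2$, so Assumption 3 is satisfied.

**Example 3** Consider the chain $X_1\to X_2\to X_3$ with constant noise levels. Let its two weights and three intercepts be affine functions of 100 independent Gaussian variables truncated to compact intervals. For almost all coefficients, Theorems 2 and 3 apply. Among regular SCMs, the trivariate distribution determines the chain, the number 100, and the distribution of each confounder's contribution.

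## 7 Conclusion

We studied linear SCMs with Gaussian noise whose confounders also modify the causal effects. When the confounders are independent and their contributions add, one observed distribution generically determines the entire SCM, with no bound on their number and no knowledge of the causal order.

Several restrictions remain. The proof needs analytic coefficient functions and bounded confounders whose densities stay positive at the endpoints. Outside Corollary 2, the competing SCMs must be regular. Setting (b) excludes DAGs whose edges all share a tail or all share a head, including the bivariate DAG. Finally, we give no bound on the order of the moments in Corollary 2 and no estimation rate for the full analytic class.

## A Appendix

**Proof of Theorem 1:** Number the confounders so that $\dot g_1,\dots,\dot g_{n+1}$ are linearly independent somewhere. By analyticity, they are independent on a dense open subset of the cube.

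Let $\alpha$ range over the multi-indices in $h_1,\dots,h_{n+1}$ with $|\alpha|\le M$. Then $\partial^\alpha e^{f_t+m_t}=P_\alpha e^{f_t+m_t}$, where $P_\alpha$ is a polynomial in $t$ of degree at most $2M$ with coefficients analytic in $h$. For large $M$,

$$\binom{M+n+1}{n+1}>\binom{2M+n}{n},$$

so there are more polynomials $P_\alpha$ than monomials in $t$. The analytic functions on the cube form an integral domain. Solving the linear system over its field of fractions and clearing denominators gives a nonzero operator $L=\sum_\alpha\ell_\alpha(h)\partial^\alpha$, with analytic coefficients, such that $Le^{f_t+m_t}=0$ for all $t$.

Choose a point where some $\ell_\alpha\neq0$ and the $n+1$ vectors are independent. There $\theta$ is an immersion in $h_1,\dots,h_{n+1}$, so polynomials in $\theta$ realize every Taylor polynomial of order $M$ in these variables. Hence $L(G\circ\theta)\not\equiv0$ for some polynomial $G$. Put

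$$\psi=L(G\circ\theta)\prod_lh_l^M(1-h_l)^M,\qquad \pi_\epsilon=1+\epsilon L^*\psi .$$

Integration by parts produces no boundary terms, so $\int e^{f_t+m_t}L^*\psi=0$ for all $t$. Taking $t=0$ shows that $\pi_\epsilon$ is a positive density for small $\epsilon$. General $t$ shows that the distribution of $\underline X$ does not depend on $\epsilon$. However,

$$\frac{d}{d\epsilon}\int(G\circ\theta)\,\pi_\epsilon=\int\psi\,L(G\circ\theta)>0.\qquad\square$$

Theorem 2 requires some notation and two lemmas. Below, $K$ and $\gamma$ are positive constants that may change from line to line. A function of $\omega$ is *negligible* on a ray if it is $O(e^{-\gamma|\omega|})$ there.

Let $f$ and $m$ be real analytic functions on the cube. At a corner $v$, use the coordinates $w_l=|h_l-v_l|$. Let $f^{[p]}$ and $m^{[p]}$ be the homogeneous parts of degree $p$ in the Taylor series, and suppose that $f^{[1]}=\sum_lQ_lw_l$ with all $Q_l\ne0$. Define polynomials $\Phi_d$ and $W_d$ in $w$ by

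$$\Phi_{2p-1}=m^{[p]}\ \ (p\ge1),\qquad\Phi_{2p-2}=f^{[p]}\ \ (p\ge2),\qquad\exp\Big(\sum_{d\ge1}\varepsilon^d\Phi_d\Big)=\sum_{d\ge0}\varepsilon^dW_d .$$

Thus $W_0=1$, and $W_d-\Phi_d$ is a universal polynomial in $\Phi_1,\dots,\Phi_{d-1}$. Define a linear functional $\mathcal L$ and numbers $R_d$ by

$$\mathcal L(w^\alpha)=\prod_l\frac{\alpha_l!}{(-Q_l)^{\alpha_l+1}},\qquad R_d=\mathcal L(W_d).\tag{6}$$

For $(f,m)=(f_t,m_t)$, these are rational functions $R^v_d(t)$. In particular, $R^v_0=\prod_l(-Q^v_l)^{-1}$.

**Lemma 1** *Suppose that $f$ has at most one critical point with value zero, and that any such point is nondegenerate. For $\operatorname{Re}\omega>0$, put $z=e^{\mathrm i\pi/4}\sqrt\omega$. Then*

$$\int_{[0,1]^k}e^{z^2f+zm}\,dh=J_+(\omega)+J_-(\omega)+J_0(\omega),$$

*where the three terms are entire in $z$, are $O(e^{K|\omega|})$, and have the following properties.*

1. *For all small $\beta>0$, $J_\pm$ is negligible on the ray $\arg\omega=\pm\beta$, and $J_0=O(e^{K\sqrt{|\omega|}})$ on both rays.*
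2. *If there is no such critical point, then $J_0=0$. If there is one, $h^*$, with exactly $j$ coordinates in $(0,1)$, then for some $\kappa>0$, as $\omega\to+\infty$,*
$$|J_0|\sim\kappa\,\omega^{j/2-k}e^{m(h^*)\sqrt{\omega/2}}.$$
3. *If $h^*$ is a corner, then $e^{-zm(h^*)}J_0$ has the asymptotic expansion $\sum_{d\ge0}R_d\,z^{-2k-d}$ as $\omega\to+\infty$.*

**Proof of Lemma 1:** Put

$$\xi_l=h_l(1-h_l)\partial_lf,\qquad\rho=\sum_lh_l(1-h_l)(\partial_lf)^2,\qquad\Gamma(h)=h+\mathrm i\epsilon\xi(h).$$

The function $\rho$ vanishes exactly at the critical points, and $|\xi|^2\le\rho$. Using the holomorphic extension of $f$,

$$\Psi:=f\circ\Gamma=f+\mathrm i\epsilon\rho+O(\epsilon^2\rho).$$

Fix $\epsilon>0$ so small that $\operatorname{Im}\Psi\ge\epsilon\rho/2$ and $\det D\Gamma\ne0$.

We deform the cube to its image under $\Gamma$. On a facet $h_l\in\{0,1\}$, the $l$th coordinate stays constant, so a holomorphic $k$-form vanishes on the set swept out by that facet. By Stokes' theorem, the integral equals

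$$\int_{[0,1]^k}e^{\mathrm i\omega\Psi+z\,m\circ\Gamma}\det D\Gamma\,dh .$$

Let $\mathcal B$ be a small relatively open box around $h^*$, or the empty set if there is no $h^*$. Let $J_0$ be the integral over $\mathcal B$. Let $J_+$ and $J_-$ be the integrals over the parts of its complement where $\operatorname{Re}\Psi\ge0$ and $\operatorname{Re}\Psi<0$.

*Part 1.* A zero of $\Psi$ has $\rho=0$, so it is a critical point with value zero. Hence $|\Psi|\ge\gamma$ outside $\mathcal B$. The claim for $J_\pm$ follows from $\operatorname{Im}\Psi\ge0$ and

$$|e^{\mathrm i\omega\Psi}|=\exp(-\operatorname{Re}\omega\operatorname{Im}\Psi-\operatorname{Im}\omega\operatorname{Re}\Psi).$$

Near $h^*$, let $y\in\mathbb R^j$ be the interior coordinates, centered at $h^*$, and let $w\ge0$ be the distances to the facets through $h^*$. Nondegeneracy gives $|\partial_yf|\ge\gamma|y|-K|w|$ and $|\partial_{w_l}f|\ge\gamma$. Thus, on a small enough $\mathcal B$,

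$$\gamma(|y|^2+|w|)\le\operatorname{Im}\Psi\le|\Psi|\le K(|y|^2+|w|).\tag{7}$$

For small $\beta$, it follows that $|e^{\mathrm i\omega\Psi}|\le1$ on $\mathcal B$ when $|\arg\omega|\le\beta$. This bounds $J_0$.

*Part 2.* Factor out $e^{zm(h^*)}$ and substitute $y=\tilde y/\sqrt\omega$ and $w=\tilde w/\omega$. The Jacobian is $\omega^{j/2-k}$. By (7), for large $\omega$ the integrand is bounded by $K\exp(-\gamma|\tilde y|^2-\gamma|\tilde w|+K|\tilde y|)$. It converges pointwise to

$$\det D\Gamma(h^*)\,\exp\big(\mathrm iB(\tilde y)+\ell(\tilde y)\big)\prod_le^{\mathrm i\nu_l\tilde w_l},$$

where $\ell$ is linear, $B$ is a quadratic form with positive definite imaginary part, and $\operatorname{Im}\nu_l>0$. The Gaussian integral and the exponential integrals are all nonzero. Dominated convergence gives the claim.

*Part 3.* Here $\mathcal B=[0,\delta)^k$, and $\Gamma_l(w)=w_l(1+\mathrm i\epsilon Q_l+O(|w|))$. Deform $\Gamma$ linearly to the map $\zeta_l=w_l(1+\mathrm i\epsilon Q_l)$. For small $\delta$, we have $\operatorname{Im}f\ge\gamma|w|$ throughout the deformation. The facets $w_l=0$ contribute nothing in Stokes' theorem, and the facets $w_l=\delta$ contribute negligibly.

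With $\eta=z^2\zeta$, the integrand divided by $e^{zm(h^*)}$ is now

$$e^{\sum_lQ_l\eta_l}\exp\Big(\sum_{d\ge1}z^{-d}\Phi_d(\eta)\Big).$$

The first factor is bounded by $e^{-\gamma|\eta|}$. By Taylor's formula in $1/z$, the second differs from $\sum_{d<M}z^{-d}W_d(\eta)$ by at most $|z|^{-M}e^{K(\delta+1/|z|)|\eta|}$ times a polynomial in $|\eta|$. Here $K$ does not depend on $M$. For small $\delta$, the remainder therefore integrates to $O(|z|^{-2k-M})$.

In the other terms, extending each segment of integration to a ray makes a negligible change. On that ray, $\int\zeta_l^pe^{z^2Q_l\zeta_l}d\zeta_l=p!\,(-z^2Q_l)^{-p-1}$, which gives the coefficients (6). $\square$

**Lemma 2** *If $\mathfrak C$ and $\mathfrak C'$ are regular and $\underline X\overset d=\underline X'$, then $k=k'$. Moreover, there is a bijection $v\mapsto v'$ between their corners such that*

$$\mu(v)=\mu'(v'),\qquad\boldsymbol\Sigma(v)=\boldsymbol\Sigma'(v'),\qquad R^v_d=R'^{\,v'}_d\quad\text{for all }d\ge0 .$$

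**Proof of Lemma 2:** By symmetry, assume $k\ge k'$. Fix a corner $v$ of $\mathfrak C$. Apply Assumption 2 to both SCMs with $\boldsymbol S=\boldsymbol\Sigma(v)$. For almost every $t$, Lemma 1 then applies to $(f_t-f_t(v),m_t)$, with $h^*=v$, and to $(f'_t-f_t(v),m'_t)$. By (4), the differences $\Delta_\bullet=J_\bullet-J'_\bullet$ satisfy

$$\Delta_++\Delta_-+\Delta_0=0 .$$

On the ray $\arg\omega=\beta$, we have $\Delta_+=O(e^{-\gamma|\omega|})$. On the ray $\arg\omega=-\beta$, we have $\Delta_+=-\Delta_--\Delta_0=O(e^{K\sqrt{|\omega|}})$. Multiply $\Delta_+$ by $\exp(-\mathrm i\gamma e^{\mathrm i\beta/2}\omega)$, whose modulus is $\exp(\gamma|\omega|\sin(\arg\omega+\beta/2))$. The product is bounded on both rays.

The Phragmén–Lindelöf theorem states that a holomorphic function of exponential type in a closed sector of opening less than $\pi$ is bounded if it is bounded on the boundary (Titchmarsh, 1939). Hence $\Delta_+$ is negligible on the positive real axis. The mirror argument applies to $\Delta_-$, so $\Delta_0$ is negligible there as well.

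By Part 2 of Lemma 1, $|J_0|\ge e^{-K\sqrt\omega}$ for large $\omega$, and therefore $J'_0/J_0\to1$. So $f'_t$ has a critical point $h^*$ with value $f_t(v)$. Comparing the two asymptotic formulas gives

$$m'_t(h^*)=m_t(v),\qquad j/2-k'=-k .$$

Since $k\ge k'$, we get $k=k'$ and $j=0$. Thus $h^*$ is a corner $v'$, and Part 3 gives $R^v_d(t)=R'^{\,v'}_d(t)$ for all $d$.

There are finitely many corners, so a single $v'$ works for a set of $t$ of positive measure. All the identities are rational in $t$, so they hold identically. The map $v\mapsto v'$ is injective because the matrices $\boldsymbol\Sigma(v)$ are distinct, and hence it is bijective. $\square$

**Proof of Theorem 2:** Let $\mathfrak C'$ be regular with $\underline X'\overset d=\underline X$, and apply Lemma 2. Reflect the confounders of $\mathfrak C'$ so that corner $0$ corresponds to corner $0$. Write $Q_l$ and $Q'_l$ for the impacts there.

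**Step 1 (the causal order).** Let $\mathcal T$ be an initial segment of a causal order of $\mathfrak C'$. By (3), $D'_{\mathcal T}=2\sum_{i\in\mathcal T}\lambda'_i$. By (2),

$$D'_{\mathcal T}(0)+D'_{\mathcal T}(e_1+e_2)=D'_{\mathcal T}(e_1)+D'_{\mathcal T}(e_2).$$

Lemma 2 transfers this relation to four distinct corners of $\mathfrak C$. By Assumption 3, $\mathcal T$ is ancestral in $\mathfrak C$. Since this holds for every initial segment, the two SCMs share a causal order. The same diffeomorphism (3) therefore applies to both, and $\theta(v)=\theta'(v')$ at every corner.

**Step 2 (the impacts).** The equality of the functions $R_0$ gives

$$\prod_lQ^v_l=\prod_lQ'^{\,v'}_l\qquad\text{at every corner }v.\tag{8}$$

We claim that the $Q_l$ are pairwise coprime and that, after renumbering,

$$Q'_l=\sigma_lQ_l,\qquad\sigma_l\in\mathbb R,\qquad\prod_l\sigma_l=1.\tag{9}$$

For $n\ge3$, quadratic forms of rank at least three are irreducible. The claim follows from Assumption 4, (8), and unique factorization.

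For $n=2$, put $s_1=t_1+A_{21}t_2$ and $s_2=t_2$, so that $f_t=\frac12(c_1^2s_1^2+c_2^2s_2^2)$. Differentiating gives

$$Q^v_l=\pm c_1^2s_2^2\,p^v_l(s_1/s_2),$$

with the coefficients evaluated at $v$. By (8) and Step 1, the polynomials $p'^{\,v'}_l$ have degree two, and together they have the same roots as the $p^v_l$.

The two roots of $p'^{\,v'}_l$ sum to $-\partial_lA'_{21}/\partial_l\lambda'_1$. By (2), this depends only on the $l$th coordinate of $v'$, so it is the same at $0$ and at $e_r$ for $r\ne l$. Thus the sum of the roots of $p'^{\,0}_l$ is also a sum of two roots at a nonzero corner of $\mathfrak C$. By Assumption 4, the roots of $p'^{\,0}_l$ belong to a single confounder of $\mathfrak C$. Since the roots at $0$ are distinct, the claim follows.

**Step 3 (the Taylor series).** Near zero, define

$$\tilde g_l(u)=g'_l(u/\sigma_l),\qquad\tilde\theta(w)=\theta_0+\sum_l\tilde g_l(w_l).$$

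The impacts of $\tilde\theta$ are the $Q_l$. By (6) and (9), $\mathcal L'(w^\alpha)=\mathcal L\big(\prod_l(w_l/\sigma_l)^{\alpha_l}\big)$. Hence $\tilde R_d=R'_d=R_d$ for all $d$.

We prove by induction on $p\ge1$ that the Taylor series of $\tilde g_l$ and $g_l$ agree through degree $p$. Suppose that they agree through degree $p-1$ for every $l$. By (2), there are vectors $\delta_l$ such that

$$\tilde\theta(w)-\theta(w)=\sum_lw_l^p\,\delta_l+O(|w|^{p+1}).$$

Applying (3) gives

$$\tilde f_t-f_t=\sum_lw_l^p\,U_l(t)+O(|w|^{p+1}),\qquad\tilde m_t-m_t=\sum_lw_l^p\,V_l(t)+O(|w|^{p+1}).$$

Here $U_l$ is a quadratic form and $V_l$ is a linear form. Together they represent the image of $\delta_l$ under the differential of (3) at $\theta_0$, which is injective.

If $p=1$, then $U_l=0$ because the impacts agree. If $p\ge2$, then $\tilde\Phi_d=\Phi_d$ for $d<2p-2$, so

$$0=\tilde R_{2p-2}-R_{2p-2}=\mathcal L\Big(\sum_lw_l^pU_l\Big)=p!\,R_0\sum_l\frac{U_l}{(-Q_l)^p}.$$

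Clearing denominators and using coprimality shows that $Q_l^p$ divides $U_l$. Since $2p>2$, we get $U_l=0$.

In both cases, we now have $\tilde\Phi_d=\Phi_d$ for $d<2p-1$. The same computation for $R_{2p-1}$ shows that $Q_l^p$ divides the linear form $V_l$, so $V_l=0$. Hence $\delta_l=0$, which completes the induction. By analyticity,

$$g'_l(u)=g_l(\sigma_lu)\qquad\text{for }u\text{ near }0.\tag{10}$$

**Step 4 (the scales).** By (10) and Assumption 1 for $\mathfrak C'$, the function $u\mapsto g'_l(u/\sigma_l)$ continues $g_l$ analytically, with nonvanishing derivative, along the segment from $0$ to $\sigma_l$. Hence $\sigma_l\in I_l$ and $\theta_0+g_l(\sigma_l)=\theta'(e_l)$. By Step 1, this is the value of $\theta$ at a corner. Since $\sigma_l\ne0$, Assumption 5 gives $\sigma_l=1$. Then (10) extends to $g'_l=g_l$ on $[0,1]$, and the two SCMs are the same. $\square$

**Proof of Corollary 1:** The symmetries in Definition 1 preserve the DAG and the joint distribution of $(\theta(\underline H),\underline Z)$. The value of $\underline X$ under any intervention on the observed variables is a fixed function of this pair. $\square$

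We use two standard facts in the remaining proofs.

- *Parametric transversality* (Guillemin & Pollack, 1974): if a smooth map of $(h,a)$ is a submersion, then for almost every $a$, zero is a regular value of the corresponding map of $h$.
- *Semialgebraic selection* (Bochnak et al., 1998): if a semialgebraic system has a solution for a set of parameters of positive measure, then a solution can be chosen smoothly on some nonempty open set of parameters.

**Proof of Theorem 3:** The DAG is $\mathcal G$ for almost every $a_0$. Write $F_t(\theta)=\frac12t^\top\boldsymbol\Sigma t$, $s=(\boldsymbol I-\boldsymbol A)^{-\top}t$, and $x=\boldsymbol\Sigma t$. From (3),

$$F_t=\tfrac12\sum_ic_i^2s_i^2,\qquad\boldsymbol C^2s=(\boldsymbol I-\boldsymbol A)x,\qquad\frac{\partial F_t}{\partial\lambda_i}=c_i^2s_i^2,\qquad\frac{\partial F_t}{\partial A_{ij}}=s_ix_j.\tag{11}$$

**Assumptions 1 and 5.** Assumption 1 fails only if some $a_l$ lies on the curve $-\dot g_l/\dot q_l$. This is a null set because $\dim\mathcal E\ge2$.

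Let $I$ be the largest interval to which $g_l$ and $q_l$ continue analytically with $\dot q_l>0$. In both cases of the theorem, $I$ contains the interval $I_l$ of the perturbed function. A violation of Assumption 5 gives $u\in I\setminus\{0,1\}$ and a corner $v$ with

$$(q_l(u)-v_l)\,a_l=v_lg_l(1)-g_l(u)+\sum_{r\ne l}v_r\,(g_r(1)+a_r).$$

Since $q_l$ is strictly increasing, $q_l(u)\ne v_l$. Given the other parameters, $a_l$ again lies on one of finitely many smooth curves.

**Assumption 2.** Fix $t\neq0$. Call $h$ *active* if the differential $dF_t$ at $\theta_a(h)$ does not vanish on $\mathcal E$, and in that case choose $e\in\mathcal E$ with $dF_t[e]\ne0$. Moving $a_l$ in the direction $e$ and $a_0$ in the direction $-q_l(h_l)e$ leaves $\theta_a(h)$ fixed. It changes $\partial_lf_t(h)$ at a nonzero rate and leaves the other first derivatives fixed. So $(h,a)\mapsto(\partial_lf_t)_{l\le k}$ is a submersion on the active part of each open face of the cube.

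On a face with $j$ free coordinates, apply parametric transversality to the $j$ corresponding derivatives. Apply it also to these together with any one other derivative, where regularity means that there are no zeros. This shows that for almost every $a$, all active critical points are nondegenerate.

Such points depend smoothly on $a$, locally. Given two of them, $h\ne\tilde h$, choose an affine function of $(q_l(h_l))_l$ that equals $1$ at $h$ and $0$ at $\tilde h$. Perturbing $\theta_a$ by this function times $e$ changes the difference of the two critical values at the rate $dF_t[e]\ne0$. So the values coincide only on a countable union of hypersurfaces. By Fubini's theorem, for almost every $a$ the active critical points are nondegenerate and have distinct values for almost every $t$.

In setting (a), every point is active, since $\sum_i\partial F_t/\partial\lambda_i=2F_t>0$.

In setting (b), fix $\boldsymbol S$. Suppose that for a set of $t$ of positive measure, some $\boldsymbol A$ supported on $\mathcal G$ satisfies $dF_t|_{\mathcal E}=0$ and $F_t=\frac12t^\top\boldsymbol St$. Choose such an $\boldsymbol A(t)$ smoothly on an open set. Differentiating the second equation in $t$ and using the first gives $x=\boldsymbol St$. Thus $x$ ranges over an open set, which we shrink so that all $x_j\ne0$. By (11), $s_i=0$ if $i$ has a parent, and $c_i^2s_i=x_i$ otherwise. Hence

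$$x^\top\boldsymbol S^{-1}x=\sum_{i\text{ without parents}}x_i^2/c_i^2$$

on an open set. This is impossible, because the left side has rank $n$ and $\mathcal G$ has an edge. So for almost every $t$, every point with value $\frac12t^\top\boldsymbol St$ is active, and Assumption 2 follows.

**Assumption 3.** The corner values are $\theta_a(v)=y_0+\sum_lv_ly_l$, where $(y_0,\dots,y_k)$ is a translate of $a$. Each forbidden relation is analytic in $a$, so it suffices to show that it is not an identity.

Take an edge $j\to i$ with $j\notin\mathcal T$ and $i\in\mathcal T$. Choose the parameters so that, at the corners, the noise levels are constant, $A_{ij}=\alpha+\beta^\top v$, and all other weights are zero. Up to a constant,

$$D_{\mathcal T}(v)=\chi(\alpha+\beta^\top v),\qquad\chi(u)=\log(c_i^2+c_j^2u^2).$$

Choose $\alpha$ where the first two derivatives of $\chi$ are nonzero. If the relation held for all $\beta$, its terms of degree one and two would show that the pairs $\{\beta^\top v^1,\beta^\top v^2\}$ and $\{\beta^\top v^3,\beta^\top v^4\}$ have equal sums and equal sums of squares. The pairs would then coincide, which fails for any $\beta$ that separates the corners.

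**Assumption 4, $n\ge3$.** Given $a_0$, the impact $Q^0_l$ is an affine function of $a_l$ alone, mapping onto the space of quadratic forms $\{t\mapsto dF_t[e]:e\in\mathcal E\}$. It suffices that this space have dimension at least two and contain a form of rank at least three. In setting (a), it contains every $s_i^2$, so both conditions hold.

In setting (b), let $j\to i$ and $j'\to i'$ be the two edges, and use $x$ as the variable. If these edges have weight one and all others have weight zero, then

$$c_i^2s_ix_j+c_{i'}^2s_{i'}x_{j'}=(x_i-x_j)x_j+(x_{i'}-x_{j'})x_{j'} .$$

This form has rank four if the edges are disjoint, and rank three if they form a directed path. Its minors are polynomials in $\boldsymbol A$, so its rank is at least three for almost every $a_0$. Its two summands have rank at most two, so they are then linearly independent.

**Assumption 4, $n=2$.** Let $\kappa(v)=(c_2(v)/c_1(v))^2$. For almost all $a_1,\dots,a_k$, the coefficients of every $p^v_l$ are nonzero, and its roots are

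$$-\frac{\partial_lA_{21}}{2\,\partial_l\lambda_1}\Big(1\pm\sqrt{1-\kappa(0)/\tau_{l,v}}\Big),\qquad\tau_{l,v}=\frac{(\partial_lA_{21})^2}{4\,\partial_l\lambda_1\,\partial_l\lambda_2}\cdot\frac{\kappa(0)}{\kappa(v)},$$

with the derivatives evaluated at $v$. Neither these derivatives nor $\tau_{l,v}$ depend on $a_0$.

For almost all $a_1,\dots,a_k$, we have $\tau_{l,0}\ne\tau_{r,v}$ whenever $(r,v)\ne(l,0)$. Indeed, if $r\neq l$, the $A_{21}$ component of $a_l$ changes only the first number. If $r=l$ and $v\ne0$, their ratio is a rational function times the exponential of a nonconstant affine function, so it is not identically one.

Fix such parameters and vary $\kappa(0)$ through $a_0$. The two roots of $p^0_l$ coincide only at $\kappa(0)=\tau_{l,0}$. Every other forbidden equality contains a root of some $p^0_l$, which branches at $\tau_{l,0}$, while its other terms do not branch there. So no branch of this algebraic equation holds identically, and it has finitely many solutions $\kappa(0)$. $\square$

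**Proof of Corollary 2:** For each DAG $\mathcal G$ in the family, let $\eta$ be the vector of real parameters. Its dimension is the same for all these DAGs. Since $(\boldsymbol I-\boldsymbol A)^{-1}=\sum_{j<n}\boldsymbol A^j$, every moment of $\underline X$ is a polynomial in $\eta$.

For each pair of DAGs, Hilbert's basis theorem shows that finitely many of the polynomials $\mathbb E_\eta[\underline X^\alpha]-\mathbb E_{\eta'}[\underline X^\alpha]$ generate the ideal of all of them. The CF is entire, so the moments determine the distribution. Hence a finite moment vector $\mathcal M_{\mathcal G}(\eta)$ determines the observed distribution within $\mathcal P$.

The exceptional sets in the proof of Theorem 3 are jointly measurable in all parameters. By Fubini's theorem, almost every $\eta$ is *good*, meaning that it has DAG $\mathcal G$ and satisfies Assumptions 1 to 5. By Theorem 2, each fiber of $\mathcal M_{\mathcal G}$ contains finitely many good points. It follows that $D\mathcal M_{\mathcal G}$ is injective almost everywhere. Otherwise, the constant rank theorem and Fubini's theorem would give a fiber with infinitely many good points.

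Suppose that for a set of $\eta$ of positive measure, a different SCM $(\mathcal G',\eta')$ has the same moments. By semialgebraic selection, we may fix $\mathcal G'$ and choose $\eta'=\chi(\eta)$ smoothly on an open set. Since $\mathcal M_{\mathcal G'}\circ\chi=\mathcal M_{\mathcal G}$, the square matrix $D\chi$ is invertible almost everywhere. Thus $\eta$ and $\chi(\eta)$ are both good for some $\eta$, which contradicts Theorem 2. This proves the first statement.

Now let $\eta$ be an identified good point at which $D\mathcal M_{\mathcal G}$ is injective. Its fiber is its finite orbit under the symmetries of Definition 1, and the differential is injective at each point of this orbit. By compactness, any parameter whose moments are close enough to $\mathcal M_{\mathcal G}(\eta)$ has DAG $\mathcal G$, and its distance to the orbit is at most a constant times the moment error. The sample moments have error $O_{\mathbb P}(N^{-1/2})$, and the fitted moments have at most twice that error. $\square$
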